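\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\F{\mathscr F}
\def\A{\mathcal A}
\def\O{\mathcal O}
\def\S{\mathcal S}
\def\pb{\mathscr P}
\def\sN{\mathsf N}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\La{\Lambda}
\def\veps{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{From optimal strong controls to optimal feedback controls for diffusions with regime-switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a control adapted to the driving noise can be replaced, at no extra cost, by a function of the past of the state for which the closed loop has a strong solution. We consider regime-switching diffusions with a compact action set, controlled Lipschitz coefficients, and controlled bounded Lipschitz transition rates. The answer is yes for all nonnegative Borel costs, without convexity, if the kernel of the diffusion matrix depends only on the regime. In general the answer is no. In a linear system in $\R^3$ with a polynomial cost, the optimum is attained by a noise-adapted control but by no such feedback. In a system in $\R^5$ with a lower semicontinuous terminal cost, the two values are $0$ and $1$.
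\end{abstract}

\section{Introduction}

This work compares two classes of controls for a regime-switching diffusion $(X_t,\La_t)$. The first component satisfies
\[
\d X_t=b(X_t,\La_t,\mu_t)\,\d t+\sigma(X_t,\La_t,\mu_t)\,\d B_t,
\]
and the second jumps from $i$ to $j$ at rate $q_{ij}(X_t,\nu_t)$. Shao \cite[Definition 2.1]{Sh} calls a control $(\mu,\nu)$ admissible if it meets two requirements. The system must have a strong solution, and the control must be adapted to the filtration of $(X,\La)$. Thus the noise determines the state, and the state determines the control. Our question is whether the second requirement costs anything once the first has been met. In particular, if some noise-adapted control is optimal, must there be an optimal admissible feedback?

Each requirement has long been studied on its own. Under convexity assumptions, the compactification method gives optimal Markov controls; see Haussmann and Lepeltier \cite{HL}. The resulting solutions are weak. A relaxed control can also be turned into a feedback by conditioning on the past of the state, as in Borkar \cite{Bor}, but this changes the Brownian motion. Noise-adapted optimal controls exist in linear-convex problems by Hilbert space arguments; see Yong and Zhou \cite[Chapter 2]{YZh}. To meet both requirements, one usually finds an optimal Markov feedback and then applies a strong existence theorem such as that of Veretennikov \cite{Ver}. Such theorems need regularity of the diffusion coefficient, which may be lost when that coefficient is controlled.

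The closest earlier result concerns values rather than optimizers. Krylov \cite[Chapter 3]{Kr} showed that, for diffusions with continuous costs, strategies depending on the past of the state give the same value as general strategies. This is proved by approximation, and a limit of feedbacks need not be a feedback. Yong and Zhang \cite{YZ} separated open-loop and closed-loop values in a path-dependent problem, with the closed loop understood in the weak sense. Cox and Robinson \cite{CR} found a control problem whose optimal Markov feedback has no strong solution.

We obtain the following results, under the hypotheses of \cite{Sh} on the coefficients.
\begin{itemize}
\item Suppose that $\ker\sigma(x,i,\mu)$ depends only on $i$. Then, for nonnegative Borel costs, every noise-adapted control is matched or beaten by an admissible feedback (Theorem \ref{main}). Hence the two problems have the same value, and one has an optimizer if and only if the other does. This covers every invertible controlled diffusion matrix, and it allows hard constraints.
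\item The conclusion can fail when the kernel turns with the state. In a three-dimensional family with parameter $p\geq0$, a noise-adapted optimizer exists exactly when $p\leq1$, and an admissible feedback optimizer exists exactly when $p\leq1/2$ (Theorem \ref{sphere}). With two more coordinates and a bounded lower semicontinuous cost, the values differ (Theorem \ref{gap}).
\end{itemize}
The examples also show that the existence theorem of \cite{Sh} needs further hypotheses; see Remark \ref{source}.

The positive result is proved by redrawing the Brownian path, at the points of a fine grid, from its conditional law given the observations. Resampling on a grid was used by Brunick and Shreve \cite{BS} to preserve marginal laws. Here we show that the redrawn path is also close to the true one, so that Baire's theorem can be applied on a fixed probability space. The use of category to obtain invertibility is borrowed from ergodic theory \cite{BR}. Density results for adapted maps of Wiener space, in the topology of convergence in law, are due to \'Emery \cite{Em} and Cont and Lim \cite{CL}.

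The examples are controlled versions of Tsirelson's equation \cite{Ts}, in the geometric form given to it by \'Emery and Schachermayer \cite{ES}. As in \cite{CR}, the cost forces the state to leave the origin with a deterministic radius. The additional mechanism is that the controller cannot see rotations about its own position. As a result, steering has a first-order effect for a noise-adapted control and only a second-order effect for a feedback.

Section 2 contains the positive result and Section 3 the examples. Two standard lemmas are in the Appendix.

\section{Existence of optimal feedback controls}

\subsection{Framework and statement of the result}

Fix $T>0$ and $\S=\{1,\dots,N\}$. Let $\pb(U)$ be the set of probability measures on $U$, with the Wasserstein distance $W_1$, and put $A=\pb(U)\times\pb(U)$. The coefficients $b$ and $\sigma$ are defined on $\R^d\times\S\times\pb(U)$ and take values in $\R^d$ and $\R^{d\times d}$. We use the hypotheses of \cite{Sh}.
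\begin{itemize}
\item[(H1)] $b(x,i,\mu)$ and $\sigma(x,i,\mu)$ are Lipschitz in $(x,\mu)$.
\item[(H2)] The rates $q_{ij}(x,\nu)$, $i\neq j$, are nonnegative and bounded.
\item[(H3)] The rates are Lipschitz in $(x,\nu)$.
\item[(H4)] $U$ is a compact subset of a Euclidean space.
\end{itemize}
Starting from $0$, lay out consecutive left-closed, right-open intervals $\Gamma_{ij}(x,\nu)$ of lengths $q_{ij}(x,\nu)$, $i\ne j$, in lexicographic order. Put $\Gamma_{ii}=\emptyset$, and fix $H>0$ such that all these intervals lie in $[0,H]$.

Let $\Omega$ be the canonical Polish space of a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\sN$ on $[0,T]\times[0,H]$ with Lebesgue intensity. Write $\omega=(B,\sN)$, let $\p$ be its law, and let $(\F_t)$ be the augmented filtration. For predictable processes we choose versions that are predictable for the raw filtration. Their value at time $t$ is then defined for every $\omega$ and depends only on the noise before $t$. For processes, ``a.e.'' refers to $\d t\otimes\p$.

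The initial state is fixed, and the controlled system is
\begin{align}
\d X_t&=b(X_t,\La_t,\mu_t)\,\d t+\sigma(X_t,\La_t,\mu_t)\,\d B_t,\label{X}\\
\d\La_t&=\sum_{j\in\S}(j-\La_{t-})\,\sN\big(\d t,\Gamma_{\La_{t-}j}(X_t,\nu_t)\big).\label{L}
\end{align}
We start at time $0$; other initial times are covered by a time shift.

\begin{defn}\label{def}
A \emph{strong control} is a predictable $A$-valued process $\alpha=(\mu,\nu)$, considered up to a.e.\ equality. Their set is $\A$. For $\alpha\in\A$, the unique solution of \eqref{X}--\eqref{L} is denoted by $(X^\alpha,\La^\alpha)$; see Lemma \ref{stab}.

A strong control is an \emph{admissible feedback} if, for almost every $t$, $\alpha_t$ is measurable with respect to the completion of $\sigma\{(X^\alpha_r,\La^\alpha_r):r\leq t\}$. Their set is $\Pi$.
\end{defn}

The class $\Pi$ is that of \cite{Sh}, with ``strong solution'' in its usual sense of being adapted to the noise. A measurable adapted process agrees a.e.\ with a predictable one. Hence $\alpha\in\Pi$ if and only if $\alpha_t=\Phi_t(X^\alpha,\La^\alpha)$ a.e.\ for a predictable functional $\Phi$ on path space.

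For Borel functions $f:[0,T]\times\R^d\times\S\times A\to[0,\infty]$ and $g:\R^d\to[0,\infty]$, put
\[
J(\alpha)=\E\Big[\int_0^Tf(t,X^\alpha_t,\La^\alpha_t,\alpha_t)\,\d t+g(X^\alpha_T)\Big],
\qquad V_\A=\inf_\A J,\qquad V_\Pi=\inf_\Pi J.
\]

\begin{thm}\label{main}
Assume (H1)--(H4), and let $f,g$ be Borel functions with values in $[0,\infty]$. Let $\alpha=(\mu,\nu)\in\A$, and suppose that there are subspaces $K_1,\dots,K_N$ of $\R^d$ with
\begin{equation}\label{K}
\ker\sigma(X^\alpha_t,\La^\alpha_t,\mu_t)=K_{\La^\alpha_t}\quad\text{a.e.}
\end{equation}
Then there exists $\alpha^*\in\Pi$ with $J(\alpha^*)\leq J(\alpha)$.

In particular, if $\ker\sigma(x,i,\mu)$ depends only on $i$, then $V_\Pi=V_\A$, and $V_\Pi$ is attained if and only if $V_\A$ is attained.
\end{thm}

\begin{rem}
The matrix $\sigma$ may be invertible in some regimes, act on a fixed set of noise coordinates in others, and vanish in the rest. Since $f$ and $g$ may be infinite, Borel constraints on the state and the control are preserved. As in \cite{Sh}, the feedback may depend on the whole past. We do not assert that it is Markov, or that its closed-loop equation has only one solution.
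\end{rem}

The theorem transfers any existence result from $\A$ to $\Pi$. The classical linear-convex argument gives the following example, in which the diffusion coefficient may be controlled.

\begin{cor}
Assume (H1)--(H4). Suppose that the rates are constant, that $b$ and $\sigma$ are affine in $(x,\mu)$, and that $\ker\sigma(x,i,\mu)$ depends only on $i$. If the costs $f$ and $g$ are convex and lower semicontinuous in $(x,\mu,\nu)$, then $V_\Pi$ is attained.
\end{cor}

\begin{proof}
Embed $A$ affinely as a compact convex subset of $\ell^2$. Then $\A$ is a closed, bounded, convex subset of a Hilbert space. The chain $\La$ is uncontrolled and $\alpha\mapsto X^\alpha$ is affine, so $J$ is convex. It is lower semicontinuous by Lemma \ref{stab} and Fatou's lemma. Hence $V_\A$ is attained, and Theorem \ref{main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We begin with a reduction and two definitions. We may assume that $c:=J(\alpha)<\infty$. Redefine $f$ to be $+\infty$ on the Borel set where $\ker\sigma(x,i,\mu)\neq K_i$. This can only increase $J$, and it leaves $J(\alpha)$ unchanged. Now every control of finite cost satisfies \eqref{K}.

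\medskip
\noindent\emph{A complete metric on $\A$.}
Fix a Borel isomorphism $\iota$ of $A$ onto a Borel subset of $[0,1]$. A Borel map from a Polish space to a second countable space becomes continuous for some finer Polish topology with the same Borel sets \cite[Theorem 13.11]{Ke}. Choose such a topology on $[0,T]\times\R^d\times\S\times A$ for the map $(f,\iota)$, and one on $\R^d$ for $g$. Let $\rho,\rho'\leq1$ be complete metrics for them. For $a,a'\in\A$ put $\xi^a_t=(t,X^a_t,\La^a_{t-},a_t)$ and
\[
\mathbf d(a,a')=\E\int_0^T\rho(\xi^a_t,\xi^{a'}_t)\,\d t+\E\,\rho'(X^a_T,X^{a'}_T).
\]

If $(a_n)$ is $\mathbf d$-Cauchy, then $\xi^{a_n}$ and $X_T^{a_n}$ converge in measure for $\rho$ and $\rho'$, hence also for the original topologies. In particular $a_n$ converges in measure to some $a\in\A$. By Lemma \ref{stab}, the two limits are $\xi^a$ and $X^a_T$. Thus $(\A,\mathbf d)$ is complete. By Fatou's lemma, $J$ is lower semicontinuous on it.

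\medskip
\noindent\emph{The defect of a control.}
Let $P_i$ be the orthogonal projection onto $K_i$. For the moment we let the controller also see the Poisson measure and the unused part of $B$. The enlarged observation is
\[
Y^a_t=\big(X^a_t,\ \La^a_t,\ C^a_t,\ \sN|_{[0,t]}\big),\qquad C^a_t=\int_0^tP_{\La^a_r}\,\d B_r .
\]
Define
\[
\Delta(a)=\inf_\phi\E\int_0^T|\iota(a_t)-\phi_t(Y^a)|\,\d t,
\]
where $\phi$ runs over the predictable $[0,1]$-valued functionals on the path space of $Y$. If $\Delta(a)=0$, we can take an a.e.\ convergent minimizing sequence and apply $\iota^{-1}$. This gives $a_t=\Phi_t(Y^a)$ a.e.\ for a predictable $A$-valued functional $\Phi$.

By a monotone class argument, the infimum is unchanged if $\phi$ is restricted to step functionals whose value on each interval $(r,r']$ is a continuous function of finitely many observations made up to time $r$. For such $\phi$ the expectation is $\mathbf d$-continuous in $a$, by Lemma \ref{stab} and the choice of $\rho$. Hence $\Delta$ is upper semicontinuous.

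\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} There are three steps.

\medskip
\textbf{Step 1.} We construct approximations of a given control that have the same cost on average.

Let $a\in\A$ have finite cost, and write $Y=Y^a$. Fix $n$ and put $t_k=k2^{-n}T$. Enlarge the space by a sequence $u=(u_k)$ of independent uniform variables, independent of $\omega$. Put
\[
R_k(\omega)=\big(B|_{[0,t_k]},\ Y|_{[0,t_{k+1}]}\big).
\]
By disintegration, there is a Borel map $\psi_k$ such that $(R_k,\psi_k(R_k,u_k))$ has the same law as $\big(R_k,(B_t-B_{t_k})_{t\in[t_k,t_{k+1}]}\big)$.

Set $\omega^0=\omega$. Obtain $\omega^{k+1}$ from $\omega^k$ by replacing the Brownian increments on $[t_k,t_{k+1}]$ with $\psi_k(R_k(\omega^k),u_k)$. The other increments and the Poisson measure are kept. Write
\[
\tilde\omega=(\tilde B,\sN)=\omega^{2^n},\qquad \tilde Y=(\tilde X,\tilde\La,\tilde C,\sN)=Y(\tilde\omega).
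\]

The path $\omega$ is assembled from $R_k(\omega)$, the Brownian increments on $[t_k,t_{k+1}]$, and the noise after $t_{k+1}$. The last of these is independent of the first two. It follows by induction that $(R_k(\omega^k),\omega^{k+1})$ has the law of $(R_k(\omega),\omega)$. Hence every $\omega^k$ has law $\p$, and $R_k(\omega^{k+1})=R_k(\omega^k)$ a.s. Consequently:
\begin{itemize}
\item[(a)] $Y(\omega^k)=\tilde Y$ on $[0,t_{k+1}]$ a.s.
\item[(b)] $\omega^k$ agrees with $\tilde\omega$ up to $t_k$, and has the increments of $\omega$ after $t_k$.
\item[(c)] $\tilde\omega|_{[0,t_k]}$ is a.s.\ a function of $(\omega|_{[0,t_k]},u)$. It is also a.s.\ a function of $(\tilde Y|_{[0,t_k]},u)$.
\end{itemize}
The last assertion holds by induction, because $R_k(\omega^k)=(\tilde B|_{[0,t_k]},\tilde Y|_{[0,t_{k+1}]})$.

For a predictable process $\eta$ on $\Omega$, define
\[
\eta^{(n)}_t=\eta_t(\omega^k),\qquad t\in(t_k,t_{k+1}].
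\]
This process is predictable for the augmentation of $\F_t\vee\sigma(u)$, and
\begin{equation}\label{marg}
\eta^{(n)}_t\text{ has the same law as }\eta_t\text{ for every }t>0 .
\end{equation}

On $(t_k,t_{k+1}]$, write the equations for $X^a,\La^a,C^a$ with the noise $\omega^k$. By (a) and (b), they say that $(\tilde X,\tilde\La)$ solves \eqref{X}--\eqref{L} with the control $a^{(n)}$ and the \emph{original} noise $(B,\sN)$, and that $\tilde C=\int P_{\tilde\La}\,\d B$.

Now freeze $u$. By Lemma \ref{freeze}, for almost every $u$ the section $a^{n,u}$ of $a^{(n)}$ belongs to $\A$, and its enlarged observation is the section of $\tilde Y$. Write $\d u$ for the law of $u$. From \eqref{marg} and $\tilde X_T=X^a_T(\tilde\omega)$ we get
\begin{equation}\label{avg}
\int J(a^{n,u})\,\d u=J(a).
\end{equation}
Lemma \ref{close} below, applied to $\xi^a$ and $X_T^a$ with the metrics $\rho$ and $\rho'$, gives
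\begin{equation}\label{near}
\lim_{n\to\infty}\int\mathbf d(a^{n,u},a)\,\d u=0 .
\end{equation}

Finally, let $\eta$ be a predictable $[0,1]$-valued step process on a dyadic grid, with $\E\int_0^T|\iota(a_t)-\eta_t|\,\d t<\delta$. For large $n$, the value of $\eta^{(n)}$ on $(t_k,t_{k+1}]$ is a function of $\tilde\omega|_{[0,t_k]}$. By (c), for fixed $u$ the process $\eta^{(n)}$ is a predictable functional of $\tilde Y$. Using it in the definition of $\Delta$ and applying \eqref{marg}, we find $\int\Delta(a^{n,u})\,\d u<\delta$. Hence
\begin{equation}\label{defect}
\lim_{n\to\infty}\int\Delta(a^{n,u})\,\d u=0 .
\end{equation}

\medskip
\textbf{Step 2.} We find a control with cost at most $c$ and defect zero.

Let $\O_0=\{a:J(a)<c\}$ if $V_\A<c$, and $\O_0=\{a:J(a)=c\}$ if $V_\A=c$. Its closure $\O$ is a nonempty complete metric space on which $J\leq c$.

Take $a\in\O_0$. By \eqref{avg}, the set $\{u:a^{n,u}\in\O_0\}$ has measure at least $1-J(a)/c>0$ in the first case, and measure one in the second. These bounds do not depend on $n$. By \eqref{near} and \eqref{defect}, there are therefore elements of $\O_0$ that are arbitrarily close to $a$ and have arbitrarily small defect.

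Thus each set $\{a\in\O:\Delta(a)<1/l\}$, $l\geq1$, is dense in $\O$. It is open because $\Delta$ is upper semicontinuous. Baire's theorem gives $a\in\O$ with $\Delta(a)=0$. So
\begin{equation}\label{Phi}
J(a)\leq c,\qquad a_t=\Phi_t(X^a,\La^a,C^a,\sN)\quad\text{a.e.}
\end{equation}
for a predictable functional $\Phi$.

\medskip
\textbf{Step 3.} We remove $C^a$ and $\sN$ from \eqref{Phi} by letting the controller simulate them.

Enlarge $\Omega$ by an independent element $\zeta=(B',\sN',(u_l)_{l\geq1})$. Here $(B',\sN')$ has law $\p$, and the $u_l$ are further independent uniform variables on $[0,1)$. Define processes by
\begin{align*}
\d\hat B_t&=(I-P_{\hat\La_t})\,\d B_t+P_{\hat\La_t}\,\d B'_t,\qquad
\hat a_t=(\hat\mu_t,\hat\nu_t)=a_t(\hat B,\hat\sN),\\
\d\hat X_t&=b(\hat X_t,\hat\La_t,\hat\mu_t)\,\d t+\sigma(\hat X_t,\hat\La_t,\hat\mu_t)\,\d\hat B_t,\\
\d\hat\La_t&=\sum_j(j-\hat\La_{t-})\,\sN(\d t,\Gamma^j_t),\qquad
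\Gamma^j_t=\Gamma_{\hat\La_{t-}j}(\hat X_t,\hat\nu_t).
\end{align*}
The point measure $\hat\sN$ consists of the following atoms:
\begin{itemize}
\item[(i)] every atom $(t,z)$ of $\sN'$ with $z\notin\bigcup_j\Gamma_t^j$;
\item[(ii)] the atom $(t,\ \min\Gamma^j_t+u_l|\Gamma^j_t|)$, whenever the $l$-th jump of $\hat\La$ occurs at time $t$ and leads to $j$.
\end{itemize}
These relations are solved successively between the finitely many atoms of $\sN+\sN'$. Between two atoms, $\hat\La$ is constant and $\hat\sN$ receives no mass. Hence $\hat B$ and $\hat a$ are explicit there, and $\hat X$ solves a Lipschitz equation.

We claim that $(\hat B,\hat\sN)$ has law $\p$. Use the filtration generated by $B,B',\sN,\sN'$ in which $u_l$ is revealed at the $l$-th jump of $\hat\La$. The process $\hat B$ is a continuous martingale with bracket $tI$. The construction up to the $l$-th jump, including its time and destination, does not involve $u_l$. Let $h(t,z)\geq0$ be predictable, and let $\bar h^j_t$ be the mean of $h(t,\cdot)$ over $\Gamma^j_t$, or $0$ if this interval is empty. Integrating out each $u_l$ gives
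\begin{align*}
\E\int h\,\d\hat\sN
&=\E\int h(t,z)\mathbf 1_{\{z\notin\cup_j\Gamma^j_t\}}\,\sN'(\d t,\d z)
+\sum_j\E\int\bar h^j_t\,\sN(\d t,\Gamma^j_t)\\
&=\E\int_0^T\!\!\int_0^Hh(t,z)\,\d z\,\d t .
\end{align*}
So $\hat\sN$ has compensator $\d t\,\d z$. In a common filtration, a continuous martingale with bracket $tI$ and a point process with this compensator are a Brownian motion and an independent Poisson measure \cite[Theorem II.6.3]{IW}. This proves the claim.

By (i) and (ii), the equation for $\hat\La$ remains true with $\hat\sN$ in place of $\sN$. Uniqueness gives $(\hat X,\hat\La)=(X^a,\La^a)(\hat B,\hat\sN)$. In particular, the expected cost of $(\hat X,\hat\La,\hat a)$ is $J(a)$, and \eqref{K} holds for this triple. By \eqref{K}, $\sigma\,\d\hat B=\sigma\,\d B$ along the trajectory. Therefore $(\hat X,\hat\La)$ also solves \eqref{X}--\eqref{L} with control $\hat a$ and noise $(B,\sN)$.

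Moreover, \eqref{Phi} gives
\begin{equation}\label{hat}
\hat a_t=\Phi_t(\hat X,\hat\La,\hat C,\hat\sN)\quad\text{a.e.},\qquad
\hat C=\int P_{\hat\La}\,\d\hat B=\int P_{\hat\La}\,\d B'.
\end{equation}
The last integral is a finite sum of projected increments of $B'$. It is thus a nonanticipative function of $\hat\La$ once $\zeta$ is given.

The exceptional set in \eqref{hat} is predictable and null, so a.s.\ it contains no atom time of $\sN+\sN'$. Hence, in (i) and (ii), we may compute $\hat\nu_t$ from $\Phi$. Go through the atoms of $\sN'$ and the jumps of $\hat\La$ in chronological order. At each of them, $\Phi$ needs only the earlier atoms of $\hat\sN$. This recovers $\hat\sN|_{[0,t]}$ from $(\hat X,\hat\La)|_{[0,t]}$ and $\zeta$.

By \eqref{hat}, $\hat a_t$ is therefore a.e.\ a function of $(\hat X,\hat\La)|_{[0,t]}$ and $\zeta$. By Lemma \ref{freeze}, the section $\hat a^\zeta$ belongs to $\Pi$ for almost every $\zeta$, and the mean of $J(\hat a^\zeta)$ is $J(a)\leq c$. Some such section has cost at most $c$, and we take it as $\alpha^*$. The last assertion of the theorem follows because $\Pi\subset\A$. \qed

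\begin{lem}\label{close}
In the setting of Step 1, the following hold as $n\to\infty$.
\begin{itemize}
\item[(1)] $\E\sup_{t\leq T}|\tilde B_t-B_t|\to0$.
\item[(2)] $F(\tilde\omega)\to F(\omega)$ in probability, for every Borel map $F$ from $\Omega$ to a Polish space.
\item[(3)] $\eta^{(n)}\to\eta$ in measure, for every predictable process $\eta$ with values in a Polish space.
\end{itemize}
\end{lem}

\begin{proof}
(1) The process $M=(X^a,C^a)$ satisfies $\d M=\mathsf b\,\d t+\Sigma\,\d B$, where
\[
\E\int_0^T(|\mathsf b_t|+\|\Sigma_t\|^2)\,\d t<\infty
\]
and $\|\cdot\|$ is the Hilbert--Schmidt norm. By \eqref{K}, the $2d\times d$ matrix $\Sigma_t$ is injective a.e.

Fix $\delta>0$. Truncate the left inverse of $\Sigma$ and approximate it boundedly in measure. This gives a bounded predictable dyadic step process $G$ satisfying the first inequality below. Then choose another such process $\gamma$ satisfying the second:
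\[
\E\int_0^T\|G_t\Sigma_t-I\|^2\,\d t\leq\delta^2,\qquad
\E\int_0^T|G_t\mathsf b_t-\gamma_t|\,\d t\leq\delta .
\]
The process $L=\int G\,\d M-\int\gamma\,\d t$ is defined path by path. Doob's inequality gives $\E\sup|L-B|\leq3\delta$. Since $\tilde\omega$ has law $\p$, also $\E\sup|L(\tilde\omega)-\tilde B|\leq3\delta$.

We now compare the same process $L(\tilde\omega)$ with $B$. For large $n$, property (b) gives $G(\tilde\omega)=G^{(n)}$ and $\gamma(\tilde\omega)=\gamma^{(n)}$. Properties (a) and (b) give $\d M(\tilde\omega)=\mathsf b^{(n)}\d t+\Sigma^{(n)}\d B$. Therefore
\[
L(\tilde\omega)-B=\int(G\Sigma-I)^{(n)}\,\d B+\int(G\mathsf b-\gamma)^{(n)}\,\d t .
\]
By \eqref{marg} and Doob's inequality, $\E\sup|L(\tilde\omega)-B|\leq3\delta$. Hence $\E\sup|\tilde B-B|\leq6\delta$.

(2) By Lusin's theorem, $F$ is uniformly continuous on a compact set of probability at least $1-\delta$. Both $\omega$ and $\tilde\omega$ lie in this set with probability at least $1-2\delta$. By (1), $\tilde\omega\to\omega$ in probability.

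(3) For a dyadic step process, $\eta^{(n)}=\eta(\tilde\omega)$ when $n$ is large, so (2) applies. A general $\eta$ is a limit in measure of dyadic step processes $\bar\eta$. Apply \eqref{marg} to the pair $(\eta,\bar\eta)$. It shows that the distance in measure between $\eta^{(n)}$ and $\bar\eta^{(n)}$ equals that between $\eta$ and $\bar\eta$, for every $n$.
\end{proof}

\section{Non-existence when the kernel depends on the state}

In this section $T=1$ and there is a single regime, so $\nu$ plays no role. Let
\[
U=\{(m,v,w)\in(\R^3)^3:\ |m|\leq1,\ |v|\leq2,\ |w|\leq1\},
\]
and write $(m,v,w)$ also for the barycenter of $\mu\in\pb(U)$. Consider the linear system in $\R^3$
\begin{equation}\label{lin}
\d X_t=v_t\,\d t+m_t\times\d B_t,\qquad X_0=0,
\end{equation}
where $\times$ is the vector product. It satisfies (H1)--(H4). For $p\geq0$ take $g=0$ and
\begin{equation}\label{cost}
f_p(t,x,\mu)=(|x|^2-t^4)^2+|tm-x|^2+|t^2v+(1-2t)x-t^{2+p}w|^2 .
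\end{equation}
This cost is continuous and is convex in $\mu$. For $p=1$ it is a polynomial in $(t,x,m,v,w)$.

\begin{thm}\label{sphere}
For the problem \eqref{lin}--\eqref{cost}, $V_\A=V_\Pi=0$ for every $p\geq0$. Moreover:
\begin{itemize}
\item[(a)] $V_\A$ is attained if and only if $p\leq1$;
\item[(b)] $V_\Pi$ is attained if and only if $p\leq1/2$.
\end{itemize}
\end{thm}

Along a control of zero cost, the diffusion matrix has rank two and kernel $\R X_t$ a.e. So condition \eqref{K} cannot be replaced by constancy of the rank.

\begin{thm}\label{gap}
There is a system in $\R^5$ satisfying (H1)--(H4) and started at the origin, with $f=0$ and $g$ the indicator of an open half-space, such that $J(\alpha)=0$ for some $\alpha\in\A$ and $J(\alpha)=1$ for every $\alpha\in\Pi$.
\end{thm}

We first describe the controls of zero cost. Use the clock $s=-1/t\in(-\infty,-1]$, and index the filtration and $w$ by $s$. Put
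\[
\Theta_s=X_t/t^2,\qquad \d W_s=t^{-1}\d B_t,\qquad \veps_s=|s|^{-p}.
\]
The increments of $W$ are those of a standard Brownian motion. If the cost is zero, then $|\Theta|=1$ and
\begin{equation}\label{Th}
\d\Theta_s=\Theta_s\times\d W_s-\Theta_s\,\d s+\veps_sw_s\,\d s,\qquad |w_s|\leq1,\quad w_s\perp\Theta_s .
\end{equation}
The orthogonality follows from $\d|\Theta|^2=2\veps\,w\cdot\Theta\,\d s$. Conversely, an adapted unit-length solution of \eqref{Th} on $(-\infty,-1]$ gives a strong control of zero cost. It is the Dirac mass at $(t\Theta,\ (2t-1)\Theta+t^pw,\ w)$.

Let $R_{r,s}\in SO(3)$ be the flow of the uncontrolled equation
\[
\d Z=Z\times\d W-Z\,\d s=Z\times\circ\,\d W,
\]
where $\circ$ denotes the Stratonovich differential. Then $\E R_{r,s}=\e^{-(s-r)}I$. The next two lemmas estimate the correlation between the controlled particle and a free particle released from it at time $r$.

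\begin{lem}\label{forget}
Let $\Theta$ be a unit-length process adapted to the noise. For each $s$,
\[
\lim_{r\to-\infty}\E[\Theta_s\cdot R_{r,s}\Theta_r]=0 .
\]
This remains true if the noise includes further independent Brownian coordinates.
\end{lem}

\begin{proof}
Let $\theta$ be the conditional expectation of $\Theta_s$ given the noise increments on $[r_0,s]$. By martingale convergence, $\E|\Theta_s-\theta|\to0$ as $r_0\to-\infty$. For $r<r_0$, the variables $\Theta_r$, $R_{r,r_0}$ and $(\theta,R_{r_0,s})$ are independent. Since $R_{r,s}=R_{r_0,s}R_{r,r_0}$, it follows that
\[
\big|\E[\Theta_s\cdot R_{r,s}\Theta_r]\big|\leq\E|\Theta_s-\theta|+\e^{-(r_0-r)} .
\]
Let $r\to-\infty$ and then $r_0\to-\infty$.
\end{proof}

\begin{lem}\label{blind}
Let $\Theta$ be a unit-length solution of \eqref{Th} on $[r,s]$, in any filtration $(\F_u)$ for which $W$ is a Brownian motion. Suppose that $w$ is predictable for the filtration generated by $\F_r$ and $\Theta$. Then
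\[
\E[\Theta_s\cdot R_{r,s}\Theta_r]\geq1-2\int_r^s\veps_u^2\,\d u .
\]
\end{lem}

\begin{proof}
Put $h=\veps\,w\times\Theta$ and $\d\bar W=\d W+h\,\d u$. Then $h\perp\Theta$ and $\Theta\times h=\veps w$, so $\d\Theta=\Theta\times\circ\,\d\bar W$.

Complete $\Theta_r$ measurably to a positively oriented orthonormal frame $(e_1,e_2,\Theta)$ at time $r$. Transport it in parallel, by $\d e_k=-\Theta\,(e_k\cdot\circ\,\d\Theta)$. Define
\[
\beta^k=\int_r^\cdot e_k\cdot\d\bar W\quad(k=1,2),\qquad
\beta=\int_r^\cdot\Theta\cdot\d\bar W=\int_r^\cdot\Theta\cdot\d W .
\]
These It\^o integrals equal the Stratonovich ones. Indeed, the correction terms are multiples of the traces of $y\mapsto\Theta\,((e_k\times\Theta)\cdot y)$ and $y\mapsto\Theta\times y$, which vanish. Hence
\[
\d\Theta=e_2\circ\d\beta^1-e_1\circ\d\beta^2,\qquad
\d e_1=\Theta\circ\d\beta^2,\qquad \d e_2=-\Theta\circ\d\beta^1 .
\]
This system is linear, so the frame is adapted to the filtration generated by $\F_r$ and $(\beta^1,\beta^2)$. By assumption, so are $w$ and $h$. Let $\mathscr H=\F_r\vee\sigma(\beta^1_u,\beta^2_u:r\leq u\leq s)$.

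Let $\mathbb Q$ be the Girsanov measure under which $\bar W$ is a Brownian motion on $[r,s]$. Under $\mathbb Q$, the triple $(\beta^1,\beta^2,\beta)$ is a Brownian motion, so $\beta$ is independent of $\mathscr H$. Since $h\perp\Theta$, the density
\[
\frac{\d\p}{\d\mathbb Q}=\exp\Big(\sum_{k=1}^2\int_r^s(h\cdot e_k)\,\d\beta^k-\frac12\int_r^s|h|^2\,\d u\Big)
\]
is $\mathscr H$-measurable. Thus $\beta$ is a Brownian motion independent of $\mathscr H$ under $\p$ as well.

Let $Z_u=R_{r,u}\Theta_r$, and put
\[
c=Z\cdot\Theta,\qquad z=Z\cdot e_1+\mathrm i\,Z\cdot e_2,\qquad
\kappa=\veps\,(w\cdot e_1+\mathrm i\,w\cdot e_2).
\]
The product rule gives $\d c=\veps\,Z\cdot w\,\d u$ and
\[
\d(Z\cdot e_k)=\big(e_k\times(Z-c\Theta)\big)\cdot\circ\,\d W-c\,\veps\,(w\cdot e_k)\,\d u .
\]
In complex notation,
\[
\d c=\operatorname{Re}(\bar\kappa z)\,\d u,\qquad
\d z=-\mathrm iz\circ\d\beta-c\kappa\,\d u,\qquad c_r=1,\quad z_r=0 .
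\]
Solving for $z$ and substituting, we obtain
\begin{equation}\label{volt}
1-c_s=\operatorname{Re}\int_r^s\!\!\int_r^u\bar\kappa_u\kappa_y\,c_y\,\e^{-\mathrm i(\beta_u-\beta_y)}\,\d y\,\d u .
\end{equation}

The same identity holds at every time in $[r,s]$. It is a linear Volterra equation, so $c_y$ is measurable with respect to $\mathscr H\vee\sigma(\beta_{y'}:y'\leq y)$. The whole path of $\kappa$ is $\mathscr H$-measurable. Therefore $\beta_u-\beta_y$ is independent of $\bar\kappa_u\kappa_yc_y$. Taking expectations in \eqref{volt} and using $2\veps_u\veps_y\leq\veps_u^2+\veps_y^2$, we get
\[
\E[1-c_s]\leq\int_r^s\!\!\int_r^u\veps_u\veps_y\,\e^{-(u-y)/2}\,\d y\,\d u\leq2\int_r^s\veps_u^2\,\d u .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{sphere}.}
Fix a unit vector $\mathbf n$. Follow the deterministic path $X_t=t^2\mathbf n$ up to time $\delta$, and then follow \eqref{Th} with $w=0$. This is an admissible feedback of cost $O(\delta)$. Hence both values are zero.

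\medskip
\textbf{Step 1.} The conditions on $p$ are necessary.

For a strong control of zero cost, $\d(\Theta_u\cdot R_{r,u}\Theta_r)=\veps_uw_u\cdot R_{r,u}\Theta_r\,\d u$. So, for all $r<s$,
\[
\Theta_s\cdot R_{r,s}\Theta_r\geq1-\int_{-\infty}^s\veps_u\,\d u .
\]
If $p>1$, the right side is positive for sufficiently negative $s$. This contradicts Lemma \ref{forget}.

For an admissible feedback of zero cost, Lemma \ref{blind} bounds the expectation of the left side below by $1-2\int_{-\infty}^s\veps_u^2\,\d u$. This gives the same contradiction when $p>1/2$.

\medskip
\textbf{Step 2.} There is a strong control of zero cost when $p\leq1$.

Choose $-1=s_0>s_1>\cdots\to-\infty$ with $\int_{s_{k+1}}^{s_k}\veps_u\,\d u=\pi$. Put $\theta_k=R_{s_{k+1},s_k}\mathbf n$. On $[s_{k+1},s_k]$, let $\gamma_s$ move from $\theta_{k+1}$ to $\mathbf n$ along a measurably chosen shortest arc, with speed proportional to $\veps_s$. Then $|\dot\gamma_s|\leq\veps_s$, and the path $\gamma$ is known at time $s_{k+1}$.

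Set $\Theta_s=R_{s_{k+1},s}\gamma_s$ on this interval. The pieces join continuously, with $\Theta_{s_k}=\theta_k$. The process is adapted and solves \eqref{Th} with $w_s=R_{s_{k+1},s}\dot\gamma_s/\veps_s$.

\medskip
\textbf{Step 3.} There is an admissible feedback of zero cost when $p\leq1/2$.

We show that \eqref{Th} has an adapted solution with $w=\mathbf n-(\mathbf n\cdot\Theta)\Theta$. Let $\Theta,\Theta'$ be two solutions on $[r,s]$, with the same noise and with $\F_r$-measurable initial points. Put $y=\mathbf n\cdot\Theta$, $y'=\mathbf n\cdot\Theta'$ and $D=1-\Theta\cdot\Theta'$. Then $\d D=-\veps(y+y')D\,\d u$, so
\begin{equation}\label{contr}
D_s\leq2\exp\Big(-\int_r^s\veps y\,\d u-\int_r^s\veps y'\,\d u\Big).
\end{equation}

For a martingale $M$ with $\d\langle M\rangle=(1-y^2)\,\d u$, we have
\begin{align*}
\d y&=\d M-y\,\d u+\veps(1-y^2)\,\d u,\\
\d(y^2)&=2y\,\d M+\big[(3+2\veps y)(1-y^2)-2\big]\d u .
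\end{align*}
Put $\mathcal I=\int_r^s\veps^2\,\d u$. Since $3+2\veps y\leq5$, these equations give
\begin{align*}
\int_r^s\veps y\,\d u&=\int_r^s\veps^2(1-y^2)\,\d u-\int_r^s\veps\,\d y+\int_r^s\veps\,\d M\\
&\geq\frac25\mathcal I+\frac15\int_r^s\veps^2\,\d(y^2)-\int_r^s\veps\,\d y
+\int_r^s\Big(\veps-\frac25\veps^2y\Big)\d M .
\end{align*}
The function $\veps$ is nondecreasing and at most $1$. Integration by parts therefore bounds each of $|\int\veps^2\,\d(y^2)|$ and $|\int\veps\,\d y|$ by $2$. The martingale term has variance at most $2\mathcal I$. By Chebyshev's inequality,
\[
\p\Big(\int_r^s\veps y\,\d u<\mathcal I/5-3\Big)\leq50/\mathcal I,
\]
and the same holds for $y'$. Since $p\leq1/2$, $\mathcal I\to\infty$ as $r\to-\infty$. By \eqref{contr}, $\E|\Theta_s-\Theta_s'|^2=2\E D_s\to0$, uniformly in the initial points.

Let $\Theta^n$ be the strong solution started from $\mathbf n$ at time $-n$. We have shown that $(\Theta^n_s)_n$ is Cauchy in $L^2$ for every $s$. The coefficients are Lipschitz on the sphere. Hence $\Theta^n$ converges in probability, uniformly on compact intervals, to an adapted solution on $(-\infty,-1]$. The corresponding control is a function of $(t,X_t)$, so it belongs to $\Pi$. \qed

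\medskip
\noindent\textbf{Proof of Theorem \ref{gap}.}
Take $p=1$. Let $X$ solve \eqref{lin}, driven by the first three coordinates of a five-dimensional Brownian motion. Add two state coordinates,
\[
\d S_t=\d t,\qquad \d L_t=\min\big\{1,\ f_1\big((S_t\vee0)\wedge1,X_t,\mu_t\big)\big\}\,\d t,\qquad S_0=L_0=0 .
\]
The drift of $L$ equals $1$ for $|x|\geq2$, so it is globally Lipschitz. Take the cost $J=\p(L_1>0)$. The control of Step 2 above has $J=0$.

Suppose that $\alpha\in\Pi$ has $J(\alpha)<1$. The stopping time $\inf\{t:L_t>0\}\wedge1$ is then positive with positive probability. By Blumenthal's law it is positive a.s. Let $\tau>-\infty$ be this time in the clock $s$.

Up to $\tau$, the process $\Theta$ solves \eqref{Th}, while $S$ is deterministic and $L=0$. Hence $w=\varphi(\Theta)$ a.e.\ up to $\tau$, for a predictable functional $\varphi$. After a projection, we may assume that $|\varphi_u(\theta)|\leq1$ and $\varphi_u(\theta)\perp\theta_u$ for every path $\theta$ on the sphere. Redefine $\Theta$ after $\tau$ by solving \eqref{Th} with $w=0$. The new process is adapted to the noise and solves \eqref{Th} with $w_u=\mathbf 1_{\{u\leq\tau\}}\varphi_u(\Theta)$.

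Fix $r<s$. On $[r,s]$ put
\[
\d W'_u=\d W_u-\veps_u\mathbf 1_{\{u>\tau\}}\,\varphi_u(\Theta)\times\Theta_u\,\d u,
\]
and let $\p'$ be the Girsanov measure under which $W'$ is a Brownian motion. With the noise $W'$, the process $\Theta$ solves \eqref{Th} with $w=\varphi(\Theta)$ on all of $[r,s]$. So Lemma \ref{blind} applies under $\p'$.

On $\{\tau\geq s\}$, the density of $\p'$ is one and the flows of $W$ and $W'$ agree. In particular $\p'(\tau<s)=\p(\tau<s)$. It follows that
\[
\E[\Theta_s\cdot R_{r,s}\Theta_r]\geq1-2\int_{-\infty}^su^{-2}\,\d u-2\,\p(\tau<s).
\]
For sufficiently negative $s$, the right side exceeds $1/2$, and it does not depend on $r$. This contradicts Lemma \ref{forget}. \qed

\begin{rem}\label{source}
Theorem 2.3 of the arXiv version of \cite{Sh} asserts that $V_\Pi$ is attained whenever (H1)--(H4) hold and the costs are lower semicontinuous and bounded below. Theorem \ref{sphere}(b) shows that this fails, even for a linear system whose cost is convex in the control. Step 2 of the proof in \cite{Sh} identifies the tail $\sigma$-field of an a.s.\ convergent sequence with the $\sigma$-field of its limit. The former can be larger, as the sequence $\xi/n$ shows for any nonconstant random variable $\xi$. No result of \cite{Sh} is used in our proofs.
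\end{rem}

\begin{rem}
We do not know whether condition \eqref{K} can be dropped when $d\leq2$, or when $\sigma$ does not depend on the control.
\end{rem}

\appendix
\section{Appendix}

\begin{lem}\label{stab}
Assume (H1)--(H4). For each $a\in\A$, the system \eqref{X}--\eqref{L} has a unique solution, and $\E\sup_{t\leq T}|X^a_t|^2<\infty$. If $a_n\to a$ in measure, then $\sup_{t\leq T}|X^{a_n}_t-X^a_t|\to0$ in probability and $\p(\La^{a_n}\not\equiv\La^a)\to0$.
\end{lem}

\begin{proof}
Existence and uniqueness follow by solving a Lipschitz equation between consecutive atoms of $\sN$. The moment bound follows from linear growth.

Let $a=(\mu,\nu)$ and $a'=(\mu',\nu')$ be two controls. Put
\[
\delta^2=\E\int_0^T\big(W_1(\mu_t,\mu'_t)^2+W_1(\nu_t,\nu'_t)^2\big)\,\d t,
\]
and let $\tau$ be the first time at which the two regimes differ. By (H1) and the inequalities of Doob and Gronwall, $\E\sup_{t\leq\tau\wedge T}|X_t-X'_t|^2\leq c_1\delta^2$.

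At time $\tau$, an atom of $\sN$ falls in one of the symmetric differences $\Gamma_{ij}(X_t,\nu_t)\,\triangle\,\Gamma_{ij}(X'_t,\nu'_t)$. By (H3), their total length is at most $c_2(|X_t-X'_t|+W_1(\nu_t,\nu'_t))$. The compensation formula gives $\p(\tau\leq T)\leq c_3\delta$. The constants do not depend on the controls. Since $A$ is compact, $\delta\to0$ under convergence in measure.
\end{proof}

\begin{lem}\label{freeze}
Assume (H1)--(H4), and enlarge $\Omega$ by an independent random element $\zeta$ of a Polish space. Let $a$ be an $A$-valued process, predictable for the augmentation of $\F_t\vee\sigma(\zeta)$, and let $(X,\La)$ solve \eqref{X}--\eqref{L} with this control. Then, for almost every value of $\zeta$, the section of $a$ belongs to $\A$, and the section of $(X,\La)$ is its solution.
\end{lem}

\begin{proof}
Choose a version of $a$ that is predictable for the raw product filtration. Its sections are predictable. The Lebesgue and Poisson integrals are defined path by path, so only the It\^o integral needs attention. Approximate its integrand by step processes with summable $L^2$ errors. The elementary integrals converge uniformly a.s. By Fubini's theorem, the errors are also summable in almost every section. Hence the section of the integral is the integral of the section.
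\end{proof}

\begin{thebibliography}{99}

\bibitem{Bor} V. S. Borkar, Controlled diffusion processes, Probab. Surv. 2 (2005), 213--244.

\bibitem{BS} G. Brunick, S. Shreve, Mimicking an It\^o process by a solution of a stochastic differential equation, Ann. Appl. Probab. 23 (2013), 1584--1628.

\bibitem{BR} R. Burton, A. Rothstein, Isomorphism theorems in ergodic theory, technical report, Oregon State University, 1977.

\bibitem{CL} R. Cont, F. R. Lim, Causal transport on path space, arXiv:2412.02948.

\bibitem{CR} A. M. G. Cox, B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, Electron. J. Probab. 28 (2023); arXiv:2205.02519.

\bibitem{Em} M. \'Emery, On certain almost Brownian filtrations, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005), 285--305.

\bibitem{ES} M. \'Emery, W. Schachermayer, A remark on Tsirelson's stochastic differential equation, S\'eminaire de Probabilit\'es 33 (1999), 291--303.

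\bibitem{HL} U. G. Haussmann, J. P. Lepeltier, On the existence of optimal controls, SIAM J. Control Optim. 28 (1990), 851--902.

\bibitem{IW} N. Ikeda, S. Watanabe, Stochastic Differential Equations and Diffusion Processes, 2nd ed., North-Holland, 1989.

\bibitem{Ke} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

\bibitem{Sh} J. Shao, The existence of optimal feedback controls for stochastic dynamical systems with regime-switching, arXiv:1906.08425.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975), 416--418.

\bibitem{Ver} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, Math. USSR-Sb. 39 (1981), 387--403.

\bibitem{YZ} J. Yong, J. Zhang, Non-equivalence of stochastic optimal control problems with open and closed loop controls, Systems Control Lett. 153 (2021), 104948.

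\bibitem{YZh} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer, 1999.

\end{thebibliography}

\end{document}
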